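# Noise-Tolerant Occam Algorithms for Sparse Examples: Learning Decision Lists and Decision Trees in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakakibara's noise-tolerant Occam algorithms learn decision lists and decision trees at a cost that is governed by the total number $n$ of attributes. We study the PAC version of Blum's infinite attribute model, in which $n$ may be enormous but each example has at most $s$ attributes equal to 1. Fix the accuracy, the confidence, and a classification noise rate below $1/2$. We show that, under every distribution on such examples, decision lists with $\ell$ one-literal rules can be learned in time $s^{O(\log^6\ell)}\,\mathrm{polylog}\,n$, and decision trees with $\ell$ leaves in time $s^{O(\log^8\ell)}\,\mathrm{polylog}\,n$. The hypothesis is a list of CNF formulae. For $s=\ell$, the published bounds known to us with this dependence on $n$ are exponential in a power of $\ell$, even without noise. Our algorithm also tolerates adversarial corruption of an inverse quasi-polynomial fraction of the sample, independent of $n$. The underlying combinatorial theorem also shows that a decision list of exact threshold functions computing inner product modulo 2 on $2n$ bits must have length $2^{\Omega(n^{1/7})}$.

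**Keywords.** learning from examples, noisy examples, infinite attribute model, Occam algorithms, decision lists, decision trees, threshold circuits

## 1. Introduction

Rivest (1987) showed how to learn decision lists from random examples, and Ehrenfeucht and Haussler (1989) did the same for decision trees of bounded rank. Sakakibara (1993) made both algorithms robust against the classification noise of Angluin and Laird (1988). His tool was the *noise-tolerant Occam algorithm*, which returns a hypothesis from a small class whose rate of disagreement with the sample is close to the noise rate.

In these algorithms, the size of the hypothesis is controlled by the number $n$ of attributes. A rule that covers few examples is accepted without evidence that it is correct, and the damage is bounded by counting all possible rules. A short target therefore gives no guarantee of a short hypothesis. This matters for tasks such as diagnosis or text classification, where there are very many possible attributes and each object has few of them.

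Blum (1992a) introduced the *infinite attribute model* for such tasks. An example is the list of its at most $s$ attributes, and the cost of learning should depend only on $s$, the size $\ell$ of the target, and the length of an attribute name. He asked whether decision lists can be learned efficiently in this model. When $s=\ell$, the best published bounds known to us are exponential in $\ell^{1/3}$ (Klivans & Servedio, 2006).

In this article we obtain quasi-polynomial bounds for the PAC version of the problem, for both lists and trees, and in the presence of noise.

We first prove a combinatorial theorem. To every distribution on sparse examples we associate a family of regions, each specified by $O(\log^2\ell)$ terms together with a few small integers. The family does not depend on the target. We show that every decision list of length $\ell$ with short terms is nearly constant on some region of the family that has inverse quasi-polynomial probability. This probability does not depend on $n$.

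Next we turn the theorem into a noise-tolerant Occam algorithm. Since the regions are large, the algorithm tolerates arbitrary errors at a rate independent of $n$. We can therefore hash the attributes into a small table and treat collisions as errors. For fixed accuracy, confidence, and classification noise rate below $1/2$, the resulting bounds are as follows.

| Target, on $s$-sparse examples | Time, up to $\mathrm{polylog}\,n$ | Corrupted fraction tolerated |
|---|---|---|
| List of $\ell$ rules, one literal each | $s^{O(\log^6\ell)}$ | $s^{-O(\log^4\ell)}$ |
| List of $\ell$ rules, $k$ literals each | $s^{O(k^2\log^6\ell)}$ | $s^{-O(k\log^4\ell)}$ |
| Tree with $\ell$ leaves | $s^{O(\log^8\ell)}$ | $s^{-O(\log^5\ell)}$ |

The hypothesis is a list of CNF formulae, so the learning is improper. The time is not polynomial, and we prove no mistake bound.

Finally, we apply the theorem to circuit complexity. Decision lists whose queries are linear equations over the reals form a subclass of depth-two threshold circuits. Chattopadhyay and Mande (2018) posed the problem of proving strong lower bounds for this subclass. We prove a lower bound of $2^{\Omega(n^{1/7})}$ for inner product modulo 2, with no restriction on the weights or on the number of alternations in the list.

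## 2. Probably approximately correct learning from sparse and noisy examples

### 2.1. Sparse examples, decision lists, and decision trees

Let $V_n=\{x_1,\dots,x_n\}$ be a set of Boolean variables. We identify an assignment $a$ with the set of variables that it sets to 1, and call it *$s$-sparse* if $|a|\le s$. It is presented as a list of $\lceil\log n\rceil$-bit names. Logarithms are to base 2.

A *term* is a conjunction of literals, positive or negative, and its *size* is the number of literals. There are at most $(2n+1)^k$ terms of size at most $k$. A *$k$-decision list of length $\ell$* is a sequence
$$L=\langle(t_1,v_1),\dots,(t_\ell,v_\ell)\rangle,$$
where each $t_i$ is a term of size at most $k$, each $v_i\in\{0,1\}$, and $t_\ell=\mathbf{true}$. Its value at $a$ is $v_i$ for the least $i$ such that $a$ satisfies $t_i$. Throughout, $s,\ell\ge2$ and $k\ge1$.

A *decision tree* tests one variable at each internal node and has a value at each leaf. A leaf has *rank* 0. A node whose subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if these differ, and $r_0+1$ otherwise.

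Examples are drawn from an unknown distribution on $s$-sparse assignments. We write $d(g,L)$ for the probability that $g(a)\ne L(a)$. The learner is given $n,s,k,\ell$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, it must output a hypothesis $g$ with $d(g,L)\le\epsilon$.

### 2.2. The noise process

A sample is produced in two steps.

1. Independent assignments $a_1,\dots,a_m$ are drawn and labeled by $L$. Each label is reversed independently with probability $\eta$. Call the result $S_0$.
2. An adversary inspects $S_0$ and replaces at most $\nu m$ of its members by arbitrary labeled $s$-sparse assignments. Call the result $S$.

We call $S$ an *$(\eta,\nu)$-noisy sample*. The learner sees $S$ and a bound $\eta_b$ with $\eta\le\eta_b<1/2$. The first step is classification noise. The second is a fixed-budget form of the nasty noise of Bshouty, Eiron, and Kushilevitz (2002).

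Let $F(g,S)$ be the number of examples in $S$ with which $g$ disagrees. Following Sakakibara (1993), we seek a hypothesis from a class of bounded size that satisfies
$$\frac{F(g,S)}m\le\eta_b+\frac{\epsilon(1-2\eta_b)}4.\tag{1}$$
We depart from his definition by allowing quasi-polynomial time and a hypothesis class larger than the target class.

### 2.3. Previous research results

Sakakibara's algorithms for $k$-decision lists and rank-$r$ trees take time polynomial in $n^k$ and $n^r$, respectively.

Klivans and Servedio (2006) learn 1-decision lists of length $\ell$ with $2^{\tilde O(\ell^{1/3})}\log n$ mistakes. They represent the list by a polynomial threshold function of degree $\tilde O(\ell^{1/3})$ and apply Winnow (Littlestone, 1988). Their mistake bound does not require sparse examples. Podolskii and Proskurin (2022) sharpen this representation and show that degree $O(\sqrt s)$ and weight $n^{O(\sqrt s)}$ suffice on $s$-sparse inputs. They also extend a lower bound of Beigel (1994) to sparse inputs. It implies that for $s=\ell$, a representation of polylogarithmic degree cannot have quasi-polynomial weight. Our method does not use polynomial representations.

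We need two known facts.

**Lemma 1 (Ehrenfeucht & Haussler, 1989; Blum, 1992b)** *A decision tree with $\ell$ leaves has rank at most $\log\ell$. If its rank is at most $r$, it is equivalent to an $r$-decision list of length at most $\ell$.*

**Lemma 2 (Hoeffding, 1963)** *Consider $m$ independent random variables, each confined to an interval of length 1. Their average exceeds its expectation by $y>0$ or more with probability at most $e^{-2y^2m}$. The same bound holds for deviations below the expectation.*

## 3. Nearly pure regions with short descriptions

In this section, $D$ is any distribution on $s$-sparse assignments over $V_n$, and $\Omega$ is its support. We identify each term with the subset of $\Omega$ that satisfies it.

Fix an impurity parameter $\zeta\in(0,1)$ and define
$$\rho=\lceil\log(\ell+1)\rceil,\qquad w=k\rho,\qquad R=(\rho+2)^2,\qquad K_j=(s+1)^{2j},$$
$$\beta_i=(8K_k)^{-(i+1)},\qquad\beta=\beta_\rho,\qquad\gamma=\frac{\zeta\beta}{\ell},\qquad\theta=\Bigl(\frac{\gamma}{2K_w}\Bigr)^{R},\qquad\mu=\theta^{2\rho+1}.$$
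None of these depends on $n$ or $D$. Put
$$\Lambda=k\rho\log(s+1)+\log(1/\zeta).$$
Then $\log(2K_w/\gamma)=O(\Lambda)$, and hence
$$\log(1/\mu)=O(\rho^3\Lambda).\tag{2}$$

### 3.1. Neighborhoods of a term

Sparsity enters this section only through the next lemma. Its proof contains an elementary form of the skew set-pair inequality (see Frankl, 1982).

**Lemma 3** *Let $u_1,\dots,u_p$ be terms of size at most $j$. Suppose that each $u_i$ contains a point of $\Omega$ lying in none of $u_1,\dots,u_{i-1}$. Then each point of $\Omega$ lies in at most $K_j$ of these terms.*

*Proof.* If $a$ satisfies a term, the set $P$ of unnegated variables of the term is a subset of $a$. This leaves at most $(s+1)^j$ choices for $P$. It suffices to show that at most $(s+1)^j$ terms of the sequence have a given set $P$.

Let $N_1,\dots,N_c$ be the sets of negated variables of these terms, in order, and let $a_1,\dots,a_c$ be the points provided by the hypothesis. All these points contain $P$. Therefore
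$$|N_i|\le j,\qquad a_i\cap N_i=\emptyset,\qquad a_{i'}\cap N_i\ne\emptyset\quad\text{for }i<i'.$$

We show by induction on $j$ that these conditions imply $c\le(s+1)^j$. If $j=0$, then $N_1$ is empty, so $c\le1$. For $j\ge1$, each of $N_1,\dots,N_{c-1}$ contains one of the at most $s$ elements of $a_c$. For a fixed element $x$, the pairs $(a_i,N_i\setminus\{x\})$ with $x\in N_i$ satisfy the conditions with $j-1$ in place of $j$, because none of these $a_i$ contains $x$. Hence $c\le1+s(s+1)^{j-1}\le(s+1)^j$. □

For $Z\subseteq\Omega$, let $\Gamma(Z)$ be the union of $Z$ and all nonempty terms $u$ of size at most $w$ such that
$$D(Z\cap u)\ge\gamma D(u).$$
The iterates $Z=\Gamma^0(Z)\subseteq\Gamma^1(Z)\subseteq\cdots$ are the *neighborhoods* of $Z$. For a term $t$ and a set $X\subseteq\Omega$, define
$$\lambda(t,X)=\min\{l\ge0:X\subseteq\Gamma^l(t)\},$$
with value $\infty$ if there is no such $l$. Shrinking $X$ cannot increase $\lambda(t,X)$.

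The first part of the next lemma is the usual passage from a covering property to a maximal inequality, as in Córdoba and Fefferman (1975).

**Lemma 4**

1. *For every $Z\subseteq\Omega$, $D(\Gamma(Z))\le(2K_w/\gamma)D(Z)$.*
2. *If $X$ is a nonempty term of size at most $w$ and $0\le l\le\lambda(t,X)-2$, then $D(\Gamma^l(t)\cap X)<\gamma D(X)$.*

*Proof.* List the terms in the definition of $\Gamma(Z)$, and discard each one that is covered by its predecessors. Lemma 3 applies to the remaining terms $u_i$, so
$$\sum_iD(u_i)\le\gamma^{-1}\sum_iD(Z\cap u_i)\le(K_w/\gamma)D(Z).$$
Adding $D(Z)$ proves part 1. If the inequality in part 2 failed, we would have $X\subseteq\Gamma^{l+1}(t)$, and hence $\lambda(t,X)\le l+1$. □

### 3.2. Recipes and regions

A *recipe* is a sequence of at most $\rho$ *stages*. Each stage consists of an *anchor* and a set of *fences*. An anchor is a term of size at most $k$. A fence is a pair $(t,l)$, where $t$ is a term of size at most $k$ and $0\le l\le R$. A recipe has at most $\rho^2+1$ fences in all.

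Writing each anchor followed by its fences shows that the number of recipes over $V_n$ is at most
$$Q(n)=\bigl(1+(2n+1)^k(R+2)\bigr)^{\rho^2+\rho+1}.\tag{3}$$
The procedure in figure 1 converts a recipe into a subset of $\Omega$, called its *region*.

---

**ALGORITHM** *REGION*

**Input:** A distribution $D$ and a recipe with anchors $u_1,\dots,u_d$.

**Output:** A set $B\subseteq\Omega$.

**Procedure:**

1. Set $X\leftarrow\Omega$ and $B\leftarrow\Omega$.
2. For $i=1,\dots,d$:
   - 2.1. Set $X\leftarrow X\cap u_i$ and $B\leftarrow B\cap u_i$.
   - 2.2. For each fence $(t,l)$ of stage $i$, set $B\leftarrow B\setminus\Gamma^l(t)$.
   - 2.3. While some term $t$ of size at most $k$ satisfies
   $$0<D(B\cap t)<\beta_i\bigl(D(X\cap t)+D(X)D(t)\bigr),$$
   take the first such $t$ in a fixed order and set $B\leftarrow B\setminus t$.
3. Output $B$.

*Figure 1.* Constructing the region of a recipe.

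---

Every step removes from $B$ a union of terms of size at most $w$. In step 2.1, these are the negations of the literals of $u_i$. By recording the removed terms, the procedure also obtains a $w$-CNF formula whose satisfying assignments within $\Omega$ are exactly $B$.

Step 2.3 ensures that a term which meets the current region at all meets it substantially. This has the following consequence.

**Lemma 5** *Let $(X,B)$ and $(X',B')$ be the sets before and after a stage with anchor $u$. Suppose that $B\cap u\ne\emptyset$, that the stage has at most $\ell$ fences, and that each of its fences $(t,l)$ satisfies $D(\Gamma^l(t)\cap X')\le\gamma D(X')$. Then*
$$D(X')\ge\beta D(X)D(u)\qquad\text{and}\qquad D(B')\ge\beta D(X').$$

*Proof.* Let this be stage $i$. We have
$$D(B\cap u)\ge\beta_{i-1}\bigl(D(X')+D(X)D(u)\bigr).\tag{4}$$
For $i>1$, this is the stopping condition of step 2.3 in the preceding stage. For $i=1$, it holds because $X=B=\Omega$ and $\beta_0\le1/2$. Since $B\cap u\subseteq X'$, the first inequality follows.

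Step 2.2 removes probability at most $\ell\gamma D(X')\le\beta_{i-1}D(X')/8$. Each term removed in step 2.3 contains a point outside the terms removed before it in that step. By lemma 3, step 2.3 therefore removes probability at most
$$\beta_i\sum_t\bigl(D(X'\cap t)+D(X')D(t)\bigr)\le2K_k\beta_iD(X')=\beta_{i-1}D(X')/4.$$
Together with (4), this gives $D(B')\ge\beta_{i-1}D(X')/2\ge\beta D(X')$. □

### 3.3. Every short list has a nearly pure region

We first describe the idea. Start at the last rule of the list. If an earlier rule covers a noticeable part of the current region, move to that rule. When no move is possible, the region is nearly pure.

Intersecting all the terms visited would make the region exponentially small. We therefore retain only $\rho$ of them, on the binary-counter schedule of Bentley and Saxe (1980). We must also avoid rules of very small probability. When the walk approaches one, we fence off a neighborhood of it. The fence may retreat by one level each time it is rebuilt, but the schedule allows at most $\rho$ consecutive retreats.

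To keep the number of fences small, different rules are fenced off at different distances. The distances are chosen by geometric random variables, as in the graph decompositions of Linial and Saks (1993) and Miller, Peng, and Xu (2013).

Fix a $k$-decision list $L=\langle(t_1,v_1),\dots,(t_\ell,v_\ell)\rangle$, and write $\lambda_i(X)=\lambda(t_i,X)$. Call an index $i$ *light* if $D(t_i)<\theta$. Lemma 4 gives $D(\Gamma^R(t_i))<1$ for such an index, so
$$\lambda_i(\Omega)>R\quad\text{for every light }i.\tag{5}$$
A *context* is a nonempty intersection of at most $\rho$ terms of $L$. Thus a context is a term of size at most $w$. Given integers $R_i$, we say that a light index $i$ is *near* $X$ if $\lambda_i(X)\le R_i$.

**Lemma 6** *There are integers $R_i\in[\rho+2,R]$, one for each light index, with the following property. If a context $X$ satisfies $\lambda_i(X)\ge R_i-\rho$ for every light $i$, then at most $\rho^2+1$ light indices are near $X$.*

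*Proof.* Let $R_i=(\rho+2)G_i$, where the $G_i$ are independent and $\Pr[G_i=g]=2^{-g}$ for $g\ge1$. The probability that some $R_i$ exceeds $R$ is at most $\ell2^{-\rho-2}<1/4$.

Fix a context $X$. For each light $i$ with $\lambda_i(X)$ finite, let $g_i$ be the least positive integer with $(\rho+2)g_i\ge\lambda_i(X)$. Then $i$ is near $X$ exactly when $G_i\ge g_i$. If $G_i>g_i$, then $\lambda_i(X)<R_i-\rho$. So the hypothesis on $X$ requires $G_i=g_i$ for every near index.

Conditioned on the set of near indices, these equalities are independent and each has probability $1/2$. Hence $X$ violates the asserted property with probability at most $2^{-\rho^2-2}$. There are at most $(\ell+1)^\rho\le2^{\rho^2}$ contexts, so the total probability of failure is less than $1/2$. □

**Theorem 7** *For every distribution $D$ on $s$-sparse assignments and every $k$-decision list $L$ of length at most $\ell$, there are a recipe with region $B$ and a value $v\in\{0,1\}$ such that*
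$$D(B)\ge\mu\qquad\text{and}\qquad D(\{a\in B:L(a)\ne v\})\le\zeta D(B).$$

*Proof.* By repeating a rule, we may assume that the length is $\ell$. Fix radii $R_i$ as in lemma 6.

*The schedule.* For an integer $\tau$ with $1\le\tau<2^\rho$, let $e(\tau)$ be the largest $e$ such that $2^e$ divides $\tau$. Thus $e(\tau)\le\rho-1$. The *parent* of $\tau$ is $\tau^-=\tau-2^{e(\tau)}$. The *ancestors* of $\tau$ are $\tau,\tau^-,(\tau^-)^-,\dots,0$, and at most $\rho$ of them are nonzero. The only ancestor of 0 is itself.

Since $\tau-1=\tau^-+(2^{e(\tau)}-1)$, the parent $\tau^-$ is an ancestor of $\tau-1$. Moreover:

(∗) If $\sigma$ is an ancestor of $\tau-1$ but not of $\tau^-$, then $e(\sigma)<e(\tau)$.

*The construction.* We construct indices $\ell=j_0>j_1>\cdots$ and sets $B_\tau\subseteq X_\tau\subseteq t_{j_\tau}$, starting from $B_0=X_0=\Omega$.

Suppose that times $0,\dots,\tau-1$ have been treated. Choose $j_\tau<j_{\tau-1}$ such that
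$$D(B_{\tau-1}\cap t_{j_\tau})\ge(\zeta/\ell)\,D(B_{\tau-1}).\tag{6}$$
If there is no such index, stop. Every time that is reached is thus less than $\ell<2^\rho$.

Put $X_\tau=X_{\tau^-}\cap t_{j_\tau}$. Say that a light index is *fenced at $\tau$* if it is near $X_\tau$ but not near $X_{\tau^-}$. Obtain $B_\tau$ by applying one further stage of *REGION* to $(X_{\tau^-},B_{\tau^-})$. The stage number is the number of nonzero ancestors of $\tau$, the anchor is $t_{j_\tau}$, and the fences are
$$\bigl(t_i,\ \lambda_i(X_\tau)-2\bigr)\qquad\text{for all }i\text{ fenced at }\tau.$$
If $\sigma$ is an ancestor of $\tau$, then $X_\tau\subseteq X_\sigma$ and $B_\tau\subseteq B_\sigma$. In particular, an index near $X_\sigma$ is near $X_\tau$.

*The invariants.* We prove the following by induction on $\tau$.

- (a) $\lambda_i(X_\tau)\ge R_i-\rho$ for every light $i$.
- (b) $\lambda_i(X_\tau)\ge R_i-e(\tau)$ for every $i$ fenced at $\tau$, if $\tau\ge1$.
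- (c) $X_\tau\ne\emptyset$ and $D(B_\tau)\ge\beta D(X_\tau)$.
- (d) $D(X_\tau)\ge\beta\theta D(X_{\tau^-})$, if $\tau\ge1$.

At time 0, (c) is immediate. Statement (a) follows from (5), which also shows that no light index is near $X_0$.

Let $\tau\ge1$, and put $Y=B_{\tau-1}\cap t_{j_\tau}$. Because $\tau^-$ is an ancestor of $\tau-1$,
$$Y\subseteq B_{\tau^-}\cap t_{j_\tau}\subseteq X_\tau.\tag{7}$$
We also have $Y\subseteq X_{\tau-1}$. By (6) and invariant (c) at time $\tau-1$,
$$D(Y)\ge\gamma D(X_{\tau-1})>0.\tag{8}$$
To prove (a) and (b), fix a light index $i$ and distinguish two cases.

*Case 1: $i$ is not near $X_{\tau-1}$.* Then $R_i-1\le\lambda_i(X_{\tau-1})-2$. By part 2 of lemma 4 and (8), $Y$ is not contained in $\Gamma^{R_i-1}(t_i)$. By (7), neither is $X_\tau$. Hence $\lambda_i(X_\tau)\ge R_i$, which gives both (a) and (b).

*Case 2: $i$ is near $X_{\tau-1}$.* Since $i$ is not near $X_0$, it was fenced at some nonzero ancestor $\sigma$ of $\tau-1$. The nonempty set $Y$ lies in $B_\sigma$, which is disjoint from $\Gamma^{\lambda_i(X_\sigma)-2}(t_i)$. Using (7), and then (b) at time $\sigma$, we obtain
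$$\lambda_i(X_\tau)\ge\lambda_i(X_\sigma)-1\ge R_i-e(\sigma)-1.\tag{9}$$
This gives (a), since $e(\sigma)\le\rho-1$. If $i$ is fenced at $\tau$, then it is not near $X_{\tau^-}$, so $\sigma$ is not an ancestor of $\tau^-$. By (∗), $e(\sigma)+1\le e(\tau)$, and (9) gives (b).

By (a), $\lambda_i(X_\tau)\ge2$ for every light $i$. Thus the levels of the new fences lie between 0 and $R$, and $B_\tau$ is well defined. Also, $j_\tau$ is not light, because $X_\tau\subseteq t_{j_\tau}$ means that $\lambda_{j_\tau}(X_\tau)=0$.

We can now apply lemma 5. The anchor meets $B_{\tau^-}$ by (7) and (8). There are at most $\ell$ new fences, and they satisfy the required inequality by part 2 of lemma 4. Since $D(t_{j_\tau})\ge\theta$, the lemma gives (c) and (d).

*The final region.* Let $\tau$ be the last time reached, and put $B=B_\tau$ and $v=v_{j_\tau}$. Every point of $B$ satisfies $t_{j_\tau}$. Because the construction stopped, each earlier term covers less than a $\zeta/\ell$ fraction of $B$. Hence $L=v$ on all but a $\zeta$ fraction of $B$.

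Applying (d) along the ancestors of $\tau$, and using (c) and $\theta\le\beta$, we get
$$D(B)\ge\beta(\beta\theta)^\rho\ge\theta^{2\rho+1}=\mu.$$

Finally, $B$ is produced by the stages belonging to the at most $\rho$ nonzero ancestors of $\tau$. An index is fenced at no more than one of these ancestors, and every index so fenced is near $X_\tau$. By (a) and lemma 6, there are at most $\rho^2+1$ fences in all. These stages therefore form a recipe. □

## 4. A robust algorithm for learning decision lists and decision trees

### 4.1. Robust learning of decision lists

The algorithm first hashes the variables into a set $V_N$ whose size is independent of $n$. It then covers the sample greedily, as the algorithms of Rivest (1987) and Sakakibara (1993) do, but with regions in place of terms. By theorem 7, it never has to accept a rule that covers too few examples to be tested.

Use the parameters of section 3 with
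$$\zeta=\frac{\epsilon(1-2\eta_b)}{16},$$
and put
$$\nu=\frac{\zeta^2\mu}2,\qquad p=\Bigl\lceil\frac{\ln(1/\zeta)}\mu\Bigr\rceil,\qquad J=\Bigl\lceil\log\frac2\delta\Bigr\rceil.$$
Let $N$ be the least power of 2 that is at least $2k\ell s/\nu$.

Let $\mathcal H$ be the class of functions computed by lists of at most $p$ rules $(\varphi,v)$ followed by the default value 0, where each $\varphi$ is a $w$-CNF over $V_N$. Shorter lists can be padded with the false formula, so
$$\log|\mathcal H|\le M:=p\bigl((2N+1)^w+1\bigr).$$
The sample size is
$$m=\bigl\lceil2\nu^{-2}\bigl(M+\ln(4J/\delta)\bigr)\bigr\rceil.\tag{10}$$

A *hash function* $h:V_n\to V_N$ is a uniformly random linear map over the two-element field, applied to the binary names of the variables. Two distinct variables have the same image with probability $1/N$ (Carter & Wegman, 1979). For an assignment $a$, let $h(a)$ be the set of images of its elements. It is again $s$-sparse.

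Let $L^h$ be the $k$-decision list obtained by replacing each variable of $L$ by its image. We say that $a$ *collides* if some variable occurring in $L$ lies outside $a$ but has its image in $h(a)$. If $a$ does not collide, then $L^h(h(a))=L(a)$.

---

**ALGORITHM** *SPARSE-OCCAM*

**Input:** A sample $S$ of $m$ examples, and $n,s,k,\ell,\epsilon,\delta,\eta_b$.

**Output:** A hypothesis $g\circ h$ with $g\in\mathcal H$.

**Procedure:**

1. Choose $J$ independent hash functions.
2. For each chosen $h$:
   - 2.1. Let $U$ be the sample $S$ with every assignment hashed by $h$. Let $g_h$ be the empty list.
   - 2.2. While $|U|>\zeta m$:
     - (i) Let $D_U$ be the empirical distribution of the assignments in $U$. Run *REGION* on $D_U$ with every recipe over $V_N$.
     - (ii) Among the regions $B$ with $D_U(B)\ge\mu$ and the values $v\in\{0,1\}$, choose a pair that minimizes the fraction of the examples of $U$ in $B$ whose label differs from $v$.
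     - (iii) Append $(\varphi,v)$ to $g_h$, where $\varphi$ is the $w$-CNF recorded for $B$. Delete from $U$ the examples in $B$.
   - 2.3. End $g_h$ with the default value 0.
3. Output a function $g_h\circ h$ that minimizes $F(g_h\circ h,S)$.

*Figure 2.* A noise-tolerant Occam algorithm for sparse examples.

---

The choice in step (ii) is always possible, since the region of the empty recipe is the whole support of $D_U$. Each repetition removes at least a $\mu$ fraction of $U$. There are therefore at most $p$ repetitions, and $g_h\in\mathcal H$.

Let $\xi_i=1$ if the label of $a_i$ was reversed in $S_0$, and $\xi_i=0$ otherwise.

**Lemma 8** *With probability at least $1-\delta$, the following statements all hold.*

1. *For some chosen $h$, at most $\nu m$ of $a_1,\dots,a_m$ collide.*
2. *For every chosen $h$ and every $g\in\mathcal H$,*
$$\sum_{i=1}^mg(h(a_i))(\xi_i-\eta)\le\nu m.$$
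3. *For every chosen $h$ and every $g\in\mathcal H$,*
$$F(g\circ h,S_0)/m\ge\eta+(1-2\eta)\,d(g\circ h,L)-\nu.$$

*Proof.* At most $k\ell$ variables occur in $L$. A fixed assignment therefore collides with probability at most $k\ell s/N\le\nu/2$. Given $S_0$, Markov's inequality shows that each hash function satisfies statement 1 with probability at least $1/2$. So statement 1 fails with probability at most $2^{-J}\le\delta/2$.

Now fix the hash functions. The summands in statement 2 are independent, have mean 0, and lie in $[-\eta,1-\eta]$. An example of $S_0$ disagrees with $g\circ h$ with probability $\eta+(1-2\eta)d(g\circ h,L)$. By lemma 2 and (10), the probability that statement 2 or 3 fails is at most $2J2^Me^{-2\nu^2m}\le\delta/2$. □

**Lemma 9** *Suppose that the statements of lemma 8 hold and that $S$ differs from $S_0$ in at most $\nu m$ examples. Then the output $f$ of SPARSE-OCCAM satisfies $F(f,S)\le(\eta+4\zeta)m$. In particular, it satisfies (1).*

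*Proof.* It suffices to prove the bound for $g_h\circ h$, where $h$ satisfies statement 1.

Consider one repetition of step 2.2. Apply theorem 7 to $D_U$ and $L^h$, obtaining $B$ and $v$. Let $I$ be the set of indices of the examples of $U$ in $B$. Then
$$|I|\ge\mu|U|\ge\zeta\mu m.$$
An example indexed by $I$ whose label differs from $v$ falls into at least one of three groups.

- $L^h$ differs from $v$ on its hashed assignment. There are at most $\zeta|I|$ such examples.
- It was replaced by the adversary, or its original assignment collides. There are at most $2\nu m$ such examples.
- It was not replaced, and its label was reversed.

To bound the third group, let $g$ be the list that gives the value 0 to each formula already in $g_h$, then 1 to the formula of $B$, and 0 by default. Then $g\in\mathcal H$, and $I$ indexes exactly the examples of $S$ on which $g\circ h=1$. Consequently $\sum_ig(h(a_i))\le|I|+\nu m$. By statement 2, the size of the third group is at most
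$$\sum_ig(h(a_i))\xi_i\le\eta(|I|+\nu m)+\nu m\le\eta|I|+2\nu m.$$

Since $4\nu m=2\zeta^2\mu m\le2\zeta|I|$, the pair $(B,v)$ has a disagreement rate of at most $\eta+3\zeta$. The pair chosen by the algorithm does at least as well.

Each example deleted from $U$ is classified by the rule that deleted it. At most $\zeta m$ examples reach the default value. Summing over the repetitions gives the lemma. □

We can now state the main learning result.

**Theorem 10** *Let $\rho=\lceil\log(\ell+1)\rceil$ and*
$$\Lambda=k\rho\log(s+1)+\log\frac{16}{\epsilon(1-2\eta_b)}.$$
*The parameters defined above satisfy*
$$\nu\ge2^{-O(\rho^3\Lambda)},\qquad m\le2^{O(k\rho^4\Lambda)}\log(2/\delta).$$
*Let $L$ be any $k$-decision list of length at most $\ell$ over $V_n$, and let $S$ be an $(\eta,\nu)$-noisy sample of size $m$ from any distribution on $s$-sparse assignments, where $\eta\le\eta_b<1/2$. With probability at least $1-\delta$, SPARSE-OCCAM outputs a hypothesis $f$ with $d(f,L)\le\epsilon$. The time to compute $f$, and the time to evaluate it on an $s$-sparse assignment, are at most*
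$$2^{O(k\rho^5\Lambda)}\cdot\mathrm{poly}\bigl(\log n,\log(2/\delta)\bigr).$$

*Proof.* Assume the statements of lemma 8. Lemma 9 gives $F(f,S_0)/m\le\eta+4\zeta+\nu$. By statement 3,
$$(1-2\eta)\,d(f,L)\le4\zeta+2\nu\le5\zeta\le\epsilon(1-2\eta).$$

By (2), each of $\log(1/\nu)$, $\log p$, and $\log N$ is $O(\rho^3\Lambda)$. Thus $(2N+1)^w=2^{O(k\rho^4\Lambda)}$, and (10) gives the bound on $m$. By (3),
$$\log Q(N)=O\bigl(\rho^2(k\log N+\log R)\bigr)=O(k\rho^5\Lambda).$$

One application of $\Gamma$ is a pass through at most $(2N+1)^w$ terms. Step 2.3 of *REGION* removes each term at most once per stage. Hence a region and its formula are computed, in exact rational arithmetic, in time polynomial in $m$ and $(2N+1)^w$. The algorithm computes at most $JpQ(N)$ regions. Only reading and hashing the variable names depend on $n$, and these take time polynomial in $\log n$ and $\log N$ per name. Evaluating $f$ requires hashing one assignment and evaluating at most $p$ formulae. □

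The theorem also covers malicious errors in the sense of Kearns and Li (1993), occurring independently at rate $\nu/2$. By lemma 2 and (10), more than $\nu m$ such errors occur with probability at most $\delta$. An inserted assignment that is not $s$-sparse can be replaced by the empty assignment.

### 4.2. Robust learning of decision trees

A path in a tree may require several variables to be 0, and a sparse assignment satisfies very many such conditions. So trees cannot be handled by making each short term into a new attribute. This is why lemma 3 allows negative literals. With it, trees need no further argument.

**Theorem 11** *Theorem 10 holds with $k=r$ for decision trees with at most $\ell$ leaves and rank at most $r$, where $r\ge1$. In particular, fix $\epsilon$, $\delta$, and $\eta_b<1/2$. Then all decision trees with at most $\ell$ leaves can be learned, under any distribution on $s$-sparse assignments, in time*
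$$s^{O(\log^8\ell)}\,\mathrm{polylog}\,n$$
*from an $(\eta,\nu)$-noisy sample, for every $\eta\le\eta_b$ and some $\nu\ge s^{-O(\log^5\ell)}$.*

*Proof.* Apply lemma 1 and theorem 10. For the second assertion take $r=\lfloor\log\ell\rfloor$, so that $\Lambda=O(\log^2\ell\,\log s)$. □

For trees, polynomial time is unlikely even without noise. Vardi (2026) shows that trees with $n$ leaves over $V_n$ are not polynomially learnable, assuming that learning with errors in dimension $d$ has no $2^{O(d^c)}$-time distinguisher for some $c\in(1/2,1)$. This is the case $s=\ell=n$ of our problem.

## 5. A lower bound for decision lists of exact threshold functions

An *exact threshold function* tests an equation $\sum_ic_iz_i=c_0$ with real coefficients. For decision lists of linear inequalities, exponential lower bounds are known (Turán & Vatan, 1997). They can be derived from the existence of large monochromatic rectangles (Chattopadhyay, Mahajan, Mande, & Saurabh, 2020). That argument does not carry over to equations. Chattopadhyay and Mande (2018) showed that short lists of equations can also have exponential sign rank, and asked for lower bounds against such lists. Podolskii and Prior (2025) studied lists with restricted alternation.

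We treat a more general model. An *equality list* on pairs $(y,z)\in\{0,1\}^n\times\{0,1\}^n$ is a decision list whose queries, apart from the final $\mathbf{true}$, have the form $f_i(y)=g_i(z)$ for arbitrary functions $f_i,g_i$. Every exact threshold function of $(y,z)$ is such a query.

Let $\mathrm{IP}(y,z)=\sum_iy_iz_i\bmod2$.

**Lemma 12 (Lindsey's lemma; see Chor & Goldreich, 1988)** *For all $Y,Z\subseteq\{0,1\}^n$,*
$$\Bigl|\sum_{y\in Y}\sum_{z\in Z}(-1)^{\mathrm{IP}(y,z)}\Bigr|\le\sqrt{2^n|Y||Z|}.$$

**Theorem 13** *Every equality list computing $\mathrm{IP}$ has length $2^{\Omega(n^{1/7})}$. In particular, this holds for every decision list of exact threshold functions computing $\mathrm{IP}$.*

*Proof.* Suppose that the list has length $\ell$ and values $v_1,\dots,v_\ell$. Since IP is not constant, $\ell\ge2$.

Introduce a variable $x_{i,c}$ for each $i<\ell$ and each $c$ in the range of $f_i$ or $g_i$. Represent $z$ by the $\ell$-sparse assignment
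$$a_z=\{x_{i,g_i(z)}:i<\ell\}.$$
Represent $y$ by the 1-decision list $L_y$ with rules $(x_{i,f_i(y)},v_i)$ for $i<\ell$ and default value $v_\ell$. Then $L_y(a_z)=\mathrm{IP}(y,z)$.

Use the parameters of section 3 with $k=1$, $s=\ell$, and $\zeta=1/8$. Let $N=\lceil16\ell^2/\mu\rceil$, and let $h$ be a uniformly random map from the variables to $V_N$. For each pair $(y,z)$,
$$\Pr_h\bigl[L_y^h(h(a_z))\ne\mathrm{IP}(y,z)\bigr]\le\ell^2/N\le\mu/16.$$
Fix an $h$ for which at most a $\mu/16$ fraction of all pairs are in error. Call $y$ *good* if it is in error with at most a $\mu/8$ fraction of the $z$. At least half of all $y$ are good.

Let $D$ be the distribution of $h(a_z)$ for uniform $z$. It does not depend on $y$. For each good $y$, theorem 7 gives a region $B$ with $D(B)\ge\mu$ on which $L_y^h$ takes a value $v$, except on a $1/8$ fraction. Put $Z=\{z:h(a_z)\in B\}$. Then $|Z|\ge\mu2^n$, and $\mathrm{IP}(y,z)=v$ for at least $3/4$ of the $z\in Z$.

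There are at most $2Q(N)$ pairs $(B,v)$. Hence one pair serves a set $Y$ of good $y$ with $|Y|\ge2^n/(4Q(N))$. Lemma 12 gives
$$\tfrac12|Y||Z|\le\sqrt{2^n|Y||Z|},$$
so $|Y||Z|\le4\cdot2^n$. Comparing this with the lower bounds on $|Y|$ and $|Z|$ yields
$$2^n\le16\,Q(N)/\mu.$$

Here $\Lambda=O(\rho^2)$. By (2), $\log(1/\mu)$ and $\log N$ are $O(\rho^5)$. By (3), $\log Q(N)=O(\rho^7)$. Therefore $n=O(\log^7\ell)$. □

## 6. Conclusions

We have shown that, under any distribution on sparse examples, a short decision list is nearly constant on a large region that can be specified by very few terms. The resulting noise-tolerant Occam algorithm learns decision lists with short terms, and all decision trees, in time quasi-polynomial in the sparsity and the size of the target. It depends on the number of attributes only through the length of their names. The same theorem gives a stretched exponential lower bound for decision lists of exact threshold functions.

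Several problems remain. We do not know whether 1-decision lists on sparse examples can be learned in polynomial time, or whether the same quasi-polynomial bounds can be achieved on-line. Our dependence on $1/\epsilon$ and $1/(1-2\eta_b)$ has an exponent that grows with $\ell$, and it would be desirable to make that exponent constant. Finally, lemma 3 needs sparse examples, so our results do not settle attribute-efficient learning of decision lists from dense examples.
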